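# Exact and Stable Unfolding of Concave Manifolds from a Fixed Set of Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy theorem of extensive landmark Isomap (EL-Isomap) assumes that the geodesic distances in use are Euclidean. This assumption generally fails on the concave and loopy manifolds for which the method was designed. In this paper it is removed. We present certified landmark Isomap (CL-Isomap), which decides from the distances alone which landmarks each point should use. On every compact flat manifold with Lipschitz boundary, in every dimension, a fixed finite set of landmarks recovers the coordinates of all points exactly, after any loops are cut. Distance errors of size $\eta$ cause a uniform embedding error $O(\eta D^2/r^2)$, where $D$ is the geodesic diameter and $r$ is the scale of the Lipschitz charts. The number of landmarks is $O(\mathrm{vol}/r^d)$, independently of the sample size and the target accuracy. Both orders are optimal in the worst case. The main tool is a rigidity theorem: if the geodesic distances from a point to a dense enough patch of landmarks fit some Euclidean position, then that position is the true one.

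## 1. Introduction

Isometric manifold learning asks for the low-dimensional coordinates of data that lie on a flat manifold. Isomap [1] applies classical scaling to estimated geodesic distances, and landmark Isomap (L-Isomap) [2] saves time by using only the distances to a few landmarks. Both treat geodesic distances as Euclidean, which is justified when the parameter domain is convex.

To handle concave domains and loops, Liang, Qiao, and Xu [3] introduced EL-Isomap, in which each point is embedded from its own subset of "available" landmarks. Their main results, Theorems 5 and 6 of [3], give exact recovery when the relevant distances are Euclidean, together with a first-order perturbation bound. Their selection rules do not guarantee the Euclidean condition. They observe distortions on an H-shaped domain and leave the search for a fast, effective selection method as an open problem.

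Later theory has sharpened the bounds under similar assumptions. Arias-Castro, Javanmard, and Pelletier [4] proved nonasymptotic bounds for classical scaling and trilateration, and applied them to L-Isomap on convex domains. The minimax theory of [5] also assumes convexity. The localization bounds of [6, 7] start from a given graph of nearly Euclidean distances, so any detour around the boundary counts as noise. Outlier-robust scaling [8, 9] permits grossly wrong distances, but only a small fraction of them, whereas in a winding domain almost all geodesic distances are non-Euclidean.

Other methods address concavity directly. Hessian eigenmaps [10] and parallel transport unfolding [11] use neighborhoods and tangent spaces throughout the data set. Closest in spirit to our work is that of Rosman et al. [12], who detect the boundary and discard the distances that it may affect. We know of no earlier theorem giving exact recovery of a general concave domain from geodesic distances to finitely many landmarks.

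The present paper makes three contributions. First, it proves accuracy and nonasymptotic stability on all Lipschitz domains and on flat manifolds with loops, with no Euclidean assumption on the distances. Second, it shows that a small trilateration residual certifies the computed position, which gives a constant-time selection rule for each point. Third, it shows that neither the error bound nor the number of landmarks can be improved in order.

Section 2 describes the method and proves the main theorem from two results on landmark selection. Section 3 proves those results. Section 4 gives lower bounds in the concave case and treats the loop case. A discussion and a conclusion follow.

## 2. From EL-Isomap to CL-Isomap

### 2.1. Motivations of EL-Isomap and CL-Isomap

EL-Isomap prefers nearby landmarks, since short geodesics are more likely to be straight. Nearness is not enough, however. Two points at distance $h$ from a reflex corner can have geodesic and Euclidean distances that differ by a constant multiple of $h$. If this discrepancy is treated as noise, the error bound vanishes only as the landmark spacing tends to zero. CL-Isomap keeps the spacing fixed and tests the landmarks instead.

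Fix $d\ge2$ and $L\ge1$, and put $\sigma=(1+L^2)^{-1/2}$. We write $B(z,\lambda)$ for a closed Euclidean ball. Rigid motions may include reflections.

An *$L$-epigraph* is a set that, in some orthonormal coordinates, has the form $\Omega=\{(z',z_d):z_d\ge\varphi(z')\}$ with $\varphi$ $L$-Lipschitz. We also admit $\Omega=\mathbb R^d$, that is, $\varphi\equiv-\infty$. Let $e$ be the last basis vector, let $K=\{c:c_d\ge L|c'|\}$, and let $g_\Omega$ be the shortest-path distance in $\Omega$. Then

$$\Omega+K\subset\Omega,\qquad B(\lambda e,\sigma\lambda)\subset K,\qquad |z-w|\le g_\Omega(z,w)\le |z-w|/\sigma. \tag{1}$$

For the last inequality, raise the segment $[z,w]$ to the graph of $\varphi$ wherever it lies below it.

A geodesic metric space $(M,g)$ with a coordinate map $\psi:M\to\mathbb R^d$ is called *$(L,r)$-flat* if the following holds. For every $x\in M$ there is an $L$-epigraph $\Omega_x$ such that $\psi$ maps the geodesic ball $B_M(x,r)$ isometrically onto the ball of radius $r$ about $\psi(x)$ in $(\Omega_x,g_{\Omega_x})$. We call this ball the *chart at $x$*. Inside a chart we identify points with their images.

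Every compact connected Lipschitz domain, with $\psi$ the inclusion, is $(L,r)$-flat for some $L$ and $r$. Indeed, it suffices that the domain agree with an $L$-epigraph within Euclidean distance $3r$ of each of its points. Reflex corners and holes are allowed.

A point $x$ is *$\lambda$-deep*, for $\lambda\le r$, if $\psi(B_M(x,\lambda))=B(\psi(x),\lambda)$. In any chart whose center is within $r-\lambda$ of $x$, this is equivalent to $B(x,\lambda)\subset\Omega$. Geodesic distances within such a ball are Euclidean.

We make three standing assumptions.

* **(A1)** $M$ is compact and $(L,r)$-flat, with geodesic diameter $D$. Necessarily $D\ge r$.
* **(A2)** Every point of $M$ is within geodesic distance $h$ of the landmark set $\Lambda$, and distinct landmarks are at least $h/2$ apart.
* **(A3)** The estimates $\hat g(x,j)\in[0,\infty]$, for $x\in M$ and $j\in\Lambda$, are symmetric on $\Lambda$. They satisfy $|\hat g(x,j)-g(x,j)|\le\eta$ whenever either number is at most $r/4$.

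Thus the estimates approximate geodesic distances, not Euclidean ones. The boundary is unknown.

### 2.2. Algorithms of EL-Isomap and CL-Isomap

EL-Isomap embeds all its landmarks by one classical scaling and then trilaterates each point from nearby landmarks. CL-Isomap changes both the landmark embedding and the choice of subset. It uses the scales

$$\rho_1=\sigma r/100,\qquad \rho_2=\sigma\rho_1/16,\qquad s=\sigma\rho_2/8 .$$

**Algorithm of CL-Isomap**

*Input.* The estimates $\hat g$ and the parameters $d,L,r$.

*Output.* An embedding $y(x)\in\mathbb R^d$ of any requested point $x$, landmark or not.

*Step 1.* Say that a landmark $k$ *passes at radius $\rho$* if, for every landmark $a$ with $\hat g(k,a)\le\rho$, there is a landmark $w$ with

$$\hat g(k,w)\le \hat g(k,a)+\tau,\qquad \hat g(a,w)\ge2\hat g(k,a)-\tau,\qquad\text{where }\tau=\sigma^2\rho/160. \tag{2}$$

Call $k$ an *anchor* if it passes at radius $\rho_1$, and a *link* if it passes at radius $\rho_2$. Join two links when their estimated distance is at most $s/4$.

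*Step 2.* For each link $k$, form the patch $P_k=\{j\in\Lambda:\hat g(k,j)\le s\}$. Apply classical scaling to it, obtaining a centered $d\times|P_k|$ matrix $Z$. Let $\delta_x=(\hat g(x,j)^2)_{j\in P_k}$, and let $\bar\delta$ be the mean of the vectors $\delta_j$, $j\in P_k$. Define local coordinates by

$$f_k(x)=-\tfrac12(ZZ^T)^{-1}Z(\delta_x-\bar\delta). \tag{3}$$

*Step 3.* Grow a breadth-first tree in the graph of links from an anchor $k_0$. For a link $k$ with parent $k^-$, let $T_k$ be a rigid motion minimizing

$$\sum_{j\in P_k\cap P_{k^-}}|T_kf_k(j)-f_{k^-}(j)|^2 .$$

Put $G_{k_0}=\mathrm{id}$ and $G_k=G_{k^-}T_k$.

*Step 4.* Among the anchors $k$ with $\hat g(x,k)\le r/20$, choose one with the smallest residual

$$R_k(x)=\max_{j\in P_k}\Big|\hat g(x,j)^2-|f_k(x)-f_k(j)|^2\Big|. \tag{4}$$

Return $y(x)=G_kf_k(x)$.

Formula (3) is the trilateration of Gower [13] and of [2]. Stitching locally scaled patches is a standard device [14], and ranking subsets of stations by their residuals is a familiar heuristic in non-line-of-sight positioning [15]. What has to be shown here is that tests (2) and (4) cannot be misled by the boundary.

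### 2.3. Reasonabilities of EL-Isomap and CL-Isomap

As in [3], reasonability means accuracy for exact distances and stability under perturbation. We first recall two earlier results. The first is listed only for comparison.

**Theorem 1** (accuracy and stability of EL-Isomap [3]). *Suppose that the geodesic distances among all landmarks, and from $x$ to the landmarks, are those of a configuration in $\mathbb R^d$, and that the available landmarks affinely span $\mathbb R^d$. Then EL-Isomap recovers this configuration up to a rigid motion. A perturbation of the distances changes the output by a linear term, bounded through the eigenvalues of the landmark Gram matrices, plus a second-order remainder.*

**Theorem 2** (stability of classical scaling [4, Corollary 2]). *Let $p_1,\dots,p_m\in\mathbb R^d$ be centered, with covariance eigenvalues in $[\omega_-^2,\omega_+^2]$ and $\omega_->0$. Suppose that their squared distances are given with root mean square error $\epsilon\le\omega_-^2/2$. Then classical scaling returns points $z_i$ such that, for some orthogonal $O$,*

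$$\Big(\frac1m\sum_i|z_i-Op_i|^2\Big)^{1/2}\le 3\sqrt d\,\omega_+\epsilon/\omega_-^2 .$$

From now on, $c$ and $C$ denote positive constants depending only on $d$ and $L$. The next two results are proved in Section 3.

**Lemma 3** (anchors and links). *If $h,\eta\le\theta r$ and $\theta=\theta(d,L)$ is small enough, then the following hold.*

*(a) Every link is $2s$-deep.*

*(b) Every anchor is a link. Any two anchors $k,k'$ are joined in the graph of links by a path with at most $C(1+g(k,k')/r)$ edges.*

*(c) For every $x\in M$ there is an anchor $k$ with $\hat g(x,k)\le r/20$ such that $g(x,j)=|\psi(x)-\psi(j)|$ for all $j\in P_k$.*

**Theorem 4** (a Euclidean fit gives the true position). *For every $\kappa>0$ there are $\theta_1>0$ and $C_1$, depending only on $d,L,\kappa$, with the following property. Let $\Omega$ be an $L$-epigraph, let $x\in\Omega$, and let $P\subset\Omega$ be finite. Suppose that every point of some ball $B(a,\kappa)\subset\Omega\cap B(x,1)$ is within Euclidean distance $\theta_1$ of $P$. Then, for every $y\in\mathbb R^d$,*

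$$|y-x|\le C_1\max_{j\in P}\Big|g_\Omega(x,j)^2-|y-j|^2\Big| .$$

Theorem 4 does not assume that $x$ is joined to any point of $P$ by a straight segment. We can now state the main result.

**Theorem 5** (accuracy and stability of CL-Isomap). *There are $\theta>0$ and $C$, depending only on $d$ and $L$, with the following property. If (A1)–(A3) hold with $h\le\theta r$ and $\eta\le\theta r$, then CL-Isomap is well defined, and there is a rigid motion $F$ such that*

$$\sup_{x\in M}|y(x)-F\psi(x)|\le C\,\eta\,(D/r)^2. \tag{5}$$

*In particular, when $\eta=0$, every point of $M$, including every boundary point, is recovered exactly.*

*Proof.* Rescale so that $r=1$. Then $s$ depends only on $L$. We decrease $\theta$ finitely many times.

(i) *Conditioning of the patches.* Let $k$ be a link, and let $S$ be either $P_k$ or $P_k\cap P_{k'}$ for an adjacent link $k'$. By Lemma 3(a), the metric is Euclidean on $B(k,2s)$. For small $\theta$, the set $S$ lies in this ball and contains all landmarks in $B(k,0.7s)$.

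By (A2) and volume comparison, $|S|\le C(s/h)^d$. Likewise, for every unit vector $u$, each of the two balls $B(k\pm su/2,s/10)$ contains at least $c(s/h)^d$ points of $S$. Hence

$$cI\preceq\operatorname{Cov}(\psi(S))\preceq CI. \tag{6}$$

(ii) *Local coordinates.* Let $m=|P_k|$, and let $Y$ be the $d\times m$ matrix of the points of $\psi(P_k)$ minus their centroid $\bar p$. Theorem 2 and (6) give an orthogonal $O$ with $\|Z-OY\|_F\le C\eta\sqrt m$. For small $\theta$, the matrix $Z$ therefore has rank $d$, and $Z^\#=(ZZ^T)^{-1}Z$ has norm at most $C/\sqrt m$. Put $F_k(z)=O(z-\bar p)$.

Suppose that $g(x,j)=|\psi(x)-\psi(j)|\le1/4$ for all $j\in P_k$, and write $p=\psi(x)-\bar p$. Expanding squares gives

$$-\tfrac12(\delta_x-\bar\delta)=Y^Tp+\beta\mathbf 1+\zeta,$$

where $\beta$ is a scalar and $|\zeta|\le C\eta\sqrt m$. Since $Z^\#\mathbf 1=0$ and $Z^\#Z^T=I$,

$$f_k(x)=Op+Z^\#\big((OY-Z)^TOp+\zeta\big).$$

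Consequently

$$|f_k(x)-F_k\psi(x)|\le C\eta. \tag{7}$$

In particular, (7) holds for every $x\in P_k$.

(iii) *The selected anchor.* Let $x\in M$ be arbitrary. By (7), the anchor supplied by Lemma 3(c) has residual at most $C\eta$. The same is therefore true of the anchor $k$ chosen in Step 4.

Put $z=F_k^{-1}f_k(x)$. The residual bound, (A3), and (7) for the points of $P_k$ give

$$\big|g(x,j)^2-|z-\psi(j)|^2\big|\le C\eta\qquad(j\in P_k).$$

In the chart at $x$, the ball $B(k,s/2)$ lies in $\Omega_x\cap B(x,1)$, and each of its points is within $\theta$ of $P_k$. Take $\theta\le\theta_1(d,L,s/2)$. Theorem 4 then yields $|z-\psi(x)|\le C\eta$. Thus (7) holds for every $x$ and its selected anchor.

(iv) *Stitching.* By Lemma 3(b), the tree contains a path $k_0,\dots,k_q=k$ with $q\le CD$. Define the rigid motions $U_i=F_{k_{i-1}}^{-1}T_{k_i}F_{k_i}$.

By (7), the motion $F_{k_{i-1}}F_{k_i}^{-1}$ has root mean square residual at most $C\eta$ in Step 3, and hence so does $T_{k_i}$. It follows that $U_i$ moves the points of $\psi(P_{k_i}\cap P_{k_{i-1}})$ by at most $C\eta$ in root mean square. Since $U_i-\mathrm{id}$ is affine, (6) implies

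$$|U_iz-z|\le C\eta\,(1+|z-\psi(k_i)|)\qquad(z\in\mathbb R^d).$$

We have $G_kF_k=F_{k_0}U_1\cdots U_q$. Because the $U_i$ are isometries,

$$|U_1\cdots U_qz-z|\le\sum_{i=1}^q|U_iz-z| .$$

Take $z=\psi(x)$, so that $|z-\psi(k_i)|\le q+1$. Together with (iii), this gives $|y(x)-F_{k_0}\psi(x)|\le C\eta(q+1)^2\le C\eta D^2$. ∎

### 2.4. Computational Complexities of EL-Isomap and CL-Isomap

Take $h=\theta r$, and suppose that there are $n$ landmarks and $l$ data points. The open geodesic balls of radius $h/4$ about the landmarks are disjoint, and by (1) each has volume at least $ch^d$. Hence

$$n\le C\operatorname{vol}(M)/r^d, \tag{8}$$

and each point has at most $C$ landmarks at estimated distance at most $r/4$. No other distances are used.

Count an eigendecomposition of bounded size as one operation. Given the short distances, Steps 1–3 cost $O(n)$ and Step 4 costs $O(1)$ per point. The total is $O(n+l)$, compared with $O(n^3+m^3l)$ for EL-Isomap with $m$ available landmarks. If the distances are estimated on a neighborhood graph, they require $n$ runs of Dijkstra's algorithm, each stopped at radius $r/4$.

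### 2.5. Relation between CL-Isomap and EL-Isomap

Put $W=Z^T(ZZ^T)^{-1}$, and let $L'_d$ be the result of applying $G_k$ to each column of $Z$. Since $ZW=I$, $\mathbf 1^TW=0$, and $Z\mathbf 1=0$, the output of Step 4 equals

$$y(x)=L'_d\Big(-\tfrac12WW^T(\delta_x-\bar\delta)+\tfrac1m\mathbf 1\Big).$$

This is formula (10) of [3] with available set $P_k$. Theorem 5 thus shows that the EL-Isomap formula is accurate and stable on every Lipschitz domain, once its landmarks are selected and placed as above.

## 3. The Strategies for Landmark Selection

Both tests rest on the following monotonicity of the excess of squared geodesic distance over squared Euclidean distance.

**Lemma 6.** *Let $\Omega$ be an $L$-epigraph, let $z,w\in\Omega$, and let $b\in K$. Then*

$$g_\Omega(w,z+b)^2-|z+b-w|^2\le g_\Omega(w,z)^2-|z-w|^2 .$$

*Proof.* Let $\gamma:[0,1]\to\Omega$ be a constant-speed shortest path from $w$ to $z$. By (1), the path $v\mapsto\gamma(v)+vb$ lies in $\Omega$. Its squared length is at most

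$$\int_0^1|\gamma'+b|^2=g_\Omega(w,z)^2+2b\cdot(z-w)+|b|^2. \qquad∎$$

### 3.1. Selecting Anchors and Links in Step 1

A set satisfying (A2) can be found greedily. Scan the data and keep a point whenever its estimated distance to every point already kept exceeds $3h/4$. If $h\le r/4$, the data are $h/8$-dense, and $\eta\le h/8$, then the kept points satisfy (A2).

Test (2) asks that every nearby landmark have an approximate antipode with respect to $k$. We show that this detects depth.

*Proof of Lemma 3.* Let $r=1$ and $\rho\in\{\rho_1,\rho_2\}$. Assume that $\theta\le\tau/4$ for both radii.

(i) *Every $2\rho$-deep landmark $k$ passes at radius $\rho$.* Given $a$, choose a landmark $w$ within $\theta$ of $2k-a$. The points $k,a,w$ lie in $B(k,2\rho)$, where the metric is Euclidean. Hence $\hat g(k,w)\le\hat g(k,a)+3\theta$ and $\hat g(a,w)\ge2\hat g(k,a)-4\theta$.

(ii) *Every landmark $k$ that passes at radius $\rho$ is $\sigma\rho/4$-deep.* Work in the chart at $k$, with $k=0$, and put $\lambda=\rho/2$. Choose a landmark $a$ within $\theta$ of $\lambda e$. Then $|\hat g(k,a)-\lambda|\le2\theta$, so the test provides $w$ with

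$$g(0,w)\le\lambda+2\tau,\qquad g(\lambda e,w)\ge2\lambda-3\tau .$$

The parallelogram law and Lemma 6 give

$$\begin{aligned}|w+\lambda e|^2&=2|w|^2+2\lambda^2-|w-\lambda e|^2\\&\le2g(0,w)^2+2\lambda^2-g(\lambda e,w)^2\\&\le20\lambda\tau=(\sigma\lambda/2)^2 .\end{aligned}$$

Therefore $\Omega\supset w+K\supset B(w+\lambda e,\sigma\lambda)\supset B(0,\sigma\rho/4)$. Taking $\rho=\rho_2$ proves (a).

(iii) *Connectivity.* Put $\mu=\sigma\rho_1/4=4\rho_2$. Anchors are $\mu$-deep by (ii), so they are links by (i).

Divide a shortest path between two anchors $k,k'$ into at most $1+g(k,k')/\mu$ pieces of length at most $\mu$. Replace each interior division point by its translate by $(\mu/\sigma)e$ in its own chart. By (1), the resulting points are $\mu$-deep, and consecutive ones $z,z'$ are at most $3\mu/\sigma$ apart.

In the chart at $z$, move up by $(\mu/\sigma)e$, follow the translate of a shortest path from $z$ to $z'$, and move down to $z'$. By (1), every point of this route is $\mu$-deep. Concatenating these routes gives a path of $\mu$-deep points from $k$ to $k'$ of length at most $C(1+g(k,k'))$.

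Sample this path at spacing $s/8$, and replace each interior sample by a landmark within $\theta$. These landmarks are $2\rho_2$-deep, hence links. Consecutive ones have estimated distance at most $s/8+3\theta\le s/4$. This proves (b).

(iv) *A visible patch.* In the chart at $x$, the ball $B(x+0.03e,3\rho_1)$ lies in $x+K$. A landmark $k$ within $\theta$ of its center is an anchor by (i), and $\hat g(x,k)\le1/20$. The patch $P_k$ lies in the same ball. Each of its points is therefore joined to $x$ by a segment in $x+K\subset\Omega_x$. This proves (c). ∎

### 3.2. Selecting the Available Landmarks in Step 4

Step 4 would fail if the boundary could act as a lens, bending the shortest paths from $x$ so that they appear to come from another point. We first exclude an exact lens. The proof adapts to Lipschitz boundaries the classical fact that shortest paths meet a smooth obstacle tangentially [16].

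**Lemma 7.** *Let $\Omega$ be an $L$-epigraph, let $x\in\Omega$, and let $y\in\mathbb R^d$. Suppose that, for every $u$ in a nonempty open subset of the unit sphere, there is a unit-speed shortest path $\gamma$ in $\Omega$ with $\gamma(0)=x$ and $\gamma(v)=y+vu$ on some nondegenerate interval. Then $y=x$.*

*Proof.* Suppose that $y\ne x$, and fix such a $u$. Extend the interval as far to the left as possible, and call its left endpoint $v_0$. Then $v_0>0$. Shortest paths are straight near interior points, so $b=\gamma(v_0)=y+v_0u$ lies on $\partial\Omega$.

Assume that $\varphi$ is differentiable at the horizontal part $b'$ of $b$, and put $b_\pm=\gamma(v_0\pm\epsilon)$. The segment $[b_-,b_+]$, raised by $o(\epsilon)$, lies in $\Omega$. Hence

$$2\epsilon=g_\Omega(b_-,b_+)\le|b_+-b_-|+o(\epsilon).$$

Since $b_+=b+\epsilon u$ and $|b-b_-|\le\epsilon$, it follows that $b_-=b-\epsilon u+o(\epsilon)$. Both $b_+$ and $b_-$ lie in $\Omega$, so $u$ is tangent to $\partial\Omega$ at $b$.

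Now consider the radial projection

$$\Pi(z')=\frac{(z',\varphi(z'))-y}{|(z',\varphi(z'))-y|}.$$

It is a locally Lipschitz map from $\mathbb R^{d-1}$, minus at most one point, to the unit sphere. We have shown that $u=\Pi(b')$, where either $\varphi$ is not differentiable at $b'$ or the differential of $\Pi$ at $b'$ is singular. By Rademacher's theorem and the area formula [17], the image of all such points has $(d-1)$-dimensional measure zero. It cannot contain a nonempty open set. ∎

*Proof of Theorem 4.* We use the following compactness fact. Any sequence of $L$-epigraphs containing $0$, with a common direction $e$, has a subsequence whose functions $\varphi$ converge locally uniformly, possibly to $-\infty$. Along it, geodesic distances between convergent pairs of points converge, and limits of shortest paths are shortest paths. One inequality between the distances follows from the Arzelà–Ascoli theorem. For the other, raise a path in the limit set by $\epsilon e$, so that it eventually lies in the approximating sets, and attach the endpoints using (1).

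Suppose that the theorem fails. Then there is a sequence of instances, with $x=0$ and a common $e$, in which $P$ covers the ball within a distance $\vartheta\to0$ and

$$\max_{j\in P}\big|g_\Omega(0,j)^2-|y-j|^2\big|=o(t),\qquad\text{where } t=|y|>0 .$$

We suppress the sequence index. A point $j\in P$ with $|j|\le2$ gives $|y-j|^2\le4/\sigma^2+o(t)$, so $t$ is bounded. After passing to a subsequence, $t$ converges and all the given balls contain one fixed ball that avoids $0$. Renaming, we write this ball as $B(a,2\kappa)$.

(i) *From the finite set to a ball.* Put

$$X(z)=g_\Omega(0,z)^2-|z|^2,\qquad A(z)=|y-z|^2-|z|^2=t^2-2y\cdot z .$$

For $z\in B(a,\kappa)$, choose $j_\pm\in P$ within $\vartheta$ of $z\pm(\vartheta/\sigma)e$. Then $j_+-z$ and $z-j_-$ lie in $K$, so Lemma 6 gives $X(j_+)\le X(z)\le X(j_-)$. Since $A$ is $2t$-Lipschitz, we obtain, uniformly on $B(a,\kappa)$,

$$g_\Omega(0,z)^2=|y-z|^2+o(t),\qquad 0\le X(z)\le C_0t, \tag{9}$$

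with $C_0$ independent of the index.

(ii) *The case $\lim t>0$.* Pass to limits $\Omega_\infty$ and $y_\infty\neq0$. By (9), $g_{\Omega_\infty}(0,z)=|z-y_\infty|$ on $B(a,\kappa)$. A unit-speed shortest path from $0$ to an interior point $z$ of this ball ends with a straight segment on which $|\gamma(v)-y_\infty|=v$. On that segment, $\gamma(v)=y_\infty+vu$, where $u$ is the direction of $z-y_\infty$. These directions fill an open set, contradicting Lemma 7.

(iii) *The case $t\to0$: all bending occurs within $O(t)$ of the origin.* For $z\in B(a,\kappa)$, let $\gamma_z:[0,1]\to\Omega$ be a constant-speed shortest path from $0$ to $z$. Then $\int_0^1|\gamma_z'-z|^2=X(z)$, so $|\gamma_z(v)-vz|\le\sqrt{C_0tv}$. Fix $H$ with $\sqrt{C_0/H}\le\sigma\kappa/4$. Eventually $Ht<1$, and

$$|\gamma_z(v)-vz|\le v\sigma\kappa/4\qquad(Ht\le v\le1). \tag{10}$$

For $z\in B(a,\kappa/2)$, apply (10) to $z_-=z-\kappa e/2$. By (1), $vz-\gamma_{z_-}(v)\in K$, and hence $vz\in\Omega$. Thus $\Omega$ contains the convex set

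$$V=\{vz:\ Ht\le v\le1,\ z\in B(a,\kappa/2)\}.$$

Now fix $z$ in the interior of $B(a,\kappa/4)$. Put $b=\gamma_z(Ht)$ and $\ell=g_\Omega(0,b)$, so that $|b|\le\ell\le Ht/\sigma$. By (10), $b\in V$. Therefore $\gamma_z$ is straight from $b$ to $z$, and

$$g_\Omega(0,w)\le\ell+|w-b|\quad\text{for } w\in B(a,\kappa/2),\qquad\text{with equality at } w=z. \tag{11}$$

(iv) *Rescaling.* We have $|w|\ge\kappa$ and $|b|,|y|=O(t)$. Expanding the norms in (9) and (11) gives

$$(b-y)\cdot\frac{w}{|w|}\le\ell+o(t),$$

with equality up to $o(t)$ at $w=z$.

Choose a subsequence, independent of $z$, along which $\Omega/t\to\Omega_\infty$ and $y/t\to y_\infty$. Then $|y_\infty|=1$. For the given $z$, take a further subsequence along which $b/t\to b_\infty$ and $\ell/t\to\ell_\infty$. The function $\xi\mapsto(b_\infty-y_\infty)\cdot\xi$ on the unit sphere has a local maximum at $u=z/|z|$, with value $\ell_\infty$. Hence

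$$b_\infty=y_\infty+\ell_\infty u .$$

Rescale $\gamma_z$ by $1/t$ and parametrize it by arclength. The direction of its straight part tends to $u$. A subsequence therefore converges on $[0,\ell_\infty+1]$ to a shortest path $\gamma$ in $\Omega_\infty$ with $\gamma(0)=0$ and

$$\gamma(v)=b_\infty+(v-\ell_\infty)u=y_\infty+vu\qquad(\ell_\infty\le v\le\ell_\infty+1).$$

As $z$ varies, $u$ fills an open subset of the sphere. Lemma 7 gives $y_\infty=0$, a contradiction. ∎

## 4. Results on Concave and Loopy Manifolds

### 4.1. Concave Case

A zigzag corridor shows that (5) and (8) have the right orders. Let $\chi(a)=\operatorname{dist}(a,4\mathbb Z)$, and for an integer $N\ge1$ put

$$M_N=\{(a,b):0\le a\le8N,\ \chi(a)\le b\le\chi(a)+1\}\times[0,1]^{d-2}.$$

Its volume and geodesic diameter are of order $N$. Segments in $M_N$ have bounded length, so only a fraction $O(1/N)$ of its geodesic distances are Euclidean. Below, the error of a method is its supremum error after the best rigid alignment.

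**Theorem 8** (optimality). *There are $L_0,r_0,c>0$, depending only on $d$, and for each $N$ a family of $(L_0,r_0)$-flat domains that contains $M_N$, all with volume and diameter of order $N$, such that the following hold.*

*(a) Let $0<\eta\le1/N$. Every method has worst-case error at least $c\eta N^2$ on this family, even if it receives all pairwise geodesic distances with error at most $\eta$.*

*(b) Suppose that a method embeds each point from its distances to the landmarks and the distances among the landmarks. If it uses fewer than $4N-1$ landmarks in $M_N$, then its worst-case error on the family is at least $c$, even when $\eta=0$.*

*Proof.* Taking a product with a cube adds the same term to corresponding squared distances and preserves the uniform Lipschitz property. It therefore suffices to treat $d=2$.

(i) *The family.* For $0\le k\le4N$, put $v_k=(2k,1)$ and $o_k=(2k,0)$ when $k$ is even, and $v_k=(2k,2)$ and $o_k=(2k,3)$ when $k$ is odd. Let $\Gamma$ be the polygonal line $v_0\cdots v_{4N}$. The components of $M_N\setminus\Gamma$ are the *pockets* $Q_k$. The closure of $Q_k$ consists of the triangles $v_{k-1}v_ko_k$ and $v_kv_{k+1}o_k$, with only one triangle at each end of the corridor.

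Let $J_\alpha$ denote rotation by $\alpha$. Given angles with $|\alpha_k|\le\alpha_*$, define

$$v'_0=v_0,\qquad v'_{k+1}-v'_k=J_{\alpha_k}(v_{k+1}-v_k),\qquad o'_k-v'_k=J_{\alpha_k}(o_k-v_k),$$

and extend affinely on each triangle to a map $\Phi$. Geodesic and Euclidean distances in $M_N$ are comparable, uniformly in $N$, so $\Phi-\mathrm{id}$ is $O(\alpha_*)$-Lipschitz. Fix $\alpha_*$ to be a small absolute constant. Then the sets $M'=\Phi(M_N)$ are simple polygons that are $(L_0,r_0)$-flat with uniform constants. They form our family.

(ii) *Comparison of distances.* At each of its interior vertices, $\Gamma$ turns around a reflex corner, and so does $\Phi(\Gamma)$. Both lines are thus locally shortest. A simple polygon is a CAT(0) space, in which locally shortest paths are shortest [18].

In either polygon, any two points are consequently joined by a shortest path made of a part of this line and at most two pieces of bounded length. Those pieces lie in the closures of the pockets containing the endpoints. The map $\Phi$ preserves lengths on $\Gamma\cup Q_0$, and for $k\ge1$ it changes lengths in $Q_k$ by a factor $1+O(|\alpha_k-\alpha_{k-1}|)$. Transporting shortest paths in both directions gives

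$$|g_{M'}(\Phi z,\Phi w)-g_{M_N}(z,w)|\le C(\beta(z)+\beta(w)), \tag{12}$$

where $\beta=|\alpha_k-\alpha_{k-1}|$ on $Q_k$ for $k\ge1$, and $\beta=0$ elsewhere.

(iii) *Proof of (a).* Take $\alpha_k=k\epsilon$ with $\epsilon=c\eta$ and $c$ small. By (12), the exact distances of $M_N$ are admissible data for $M'$.

In $M_N$, the point $v_{2N}$ is the midpoint of $v_0$ and $v_{4N}$. In $M'$, the chords $v'_{2k+2}-v'_{2k}$ have a common length of at least $3$, and each is turned by $2\epsilon$ from the previous one. Their endpoints lie on a circle of radius at least $1/\epsilon$, so

$$\big|v'_{2N}-\tfrac12(v'_0+v'_{4N})\big|\ge\frac{1-\cos 2N\epsilon}{\epsilon}\ge N^2\epsilon .$$

Any output therefore has error at least $N^2\epsilon/4$ for one of the two domains.

(iv) *Proof of (b).* Some pocket $Q_k$ with $1\le k\le4N-1$ contains no landmark. Take $\alpha_i=0$ for $i<k$ and $\alpha_i=\alpha_*$ for $i\ge k$. By (12), all geodesic distances among the landmarks and the points $v_{k\pm1}$ are unchanged. However, $|v'_{k+1}-v'_{k-1}|$ differs from $|v_{k+1}-v_{k-1}|$ by a positive absolute constant. ∎

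### 4.2. Loop Case

A cylinder, a Möbius band, or a flat torus has no global coordinate map, but its universal cover has one. The same is true after Lipschitz holes are removed. The tree of Step 3 decides how such a manifold is unrolled.

**Theorem 9** (accuracy and stability with loops). *Let $M$ be a compact geodesic space of diameter $D$. Let $\pi:\tilde M\to M$ be a covering such that $(\tilde M,\psi)$ is $(L,r)$-flat and $\pi$ maps each ball $B_{\tilde M}(z,r)$ isometrically onto $B_M(\pi z,r)$. Assume (A2) and (A3) with $h,\eta\le\theta r$, and run CL-Isomap on $M$. Lift the tree of Step 3 to $\tilde M$, and let $\tilde x$ be the lift of $x$ within distance $r$ of the lift of its selected anchor. Then, for some rigid motion $F$,*

$$\sup_{x\in M}|y(x)-F\psi(\tilde x)|\le C\eta(D/r)^2 .$$

*Proof.* Lift the landmarks. Give each pair at distance at most $r$ in $\tilde M$ the estimate of its projection, and give all other pairs the estimate $\infty$. Each test, patch, local map $f_k$, transition $T_k$, and residual involves only one ball of radius $r$. Each is therefore the same in $M$ and in $\tilde M$.

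Neither Lemma 3 nor parts (i)–(iii) of the proof of Theorem 5 use compactness, so they apply to $\tilde M$. Any two anchors of $M$ have lifts at distance at most $D$. Projecting the path of Lemma 3(b) shows that every anchor has depth at most $CD/r$ in the tree. Part (iv) of the proof of Theorem 5 now applies along the lifted tree. ∎

For a cylinder with $\eta=0$, for example, every point receives its exact unrolled coordinates modulo the circumference.

## 5. Discussion

Theorem 5 replaces the Euclidean hypothesis of [3] by the requirement that the landmarks cover the manifold at a fixed resolution. On a convex domain this is more than is needed, since $d+1$ landmarks already suffice there. Theorem 8(b) shows that the larger number cannot be avoided in general.

The parameters of the algorithm are explicit, and an upper bound on $L$ together with a lower bound on $r$ is enough to set them. The constants $\theta$ and $C$ in Theorem 5 are not explicit, because Theorem 4 is proved by compactness. Effective values would be needed to prescribe the landmark spacing in practice. We report no numerical experiments.

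As in [3], the estimation of geodesic distances is a separate task, and its error enters through $\eta$. Intrinsically curved manifolds are covered only to the extent that their short distances are within $\eta$ of those of a flat manifold.

## 6. Conclusion

The Euclidean assumption behind EL-Isomap can be replaced by two tests on the observed distances. With these tests, $O(\operatorname{vol}(M)/r^d)$ landmarks unfold every compact flat manifold with Lipschitz boundary exactly, and distance errors of size $\eta$ cause a uniform error $O(\eta D^2/r^2)$. Both orders are optimal in the worst case.
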